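# Heterogeneous Channel Gains Can Cancel the Privacy Benefit of Over-the-Air Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case privacy leakage of the power-controlled decentralized learning algorithm of Ziaeddini, Yakimenka, and Kliewer on large fully connected networks of $K$ nodes with equal power splits. Suppose that the pooled noise of the neighbors is calibrated to a concentrated differential privacy budget $\rho$ per epoch. With identical channel gains, $T$ epochs leak $O(\rho T)$. With independent uniform gains in $[1-\nu,1+\nu]$, we show that the worst-case leakage over strongly convex losses with bounded gradients and condition number at most $\kappa$ is, with high probability,
$$\Theta\big(\rho T+K\rho\min\{T,\kappa\}\big).$$
This holds for the algorithm's $1/t$ learning rate when $\nu\le1/16$, $\rho\le1$, $\nu^2K\rho\ge K^\xi$ for a fixed $\xi>0$, and $\min\{T,\kappa\}\ge C_\xi\ln K$. For $T\le\kappa$, the worst-case leakage thus has the same order as if every transmitter were heard separately. In particular, the $T$-epoch guarantee stated for the algorithm does not hold in general.

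## I. Introduction

In decentralized learning (DL), devices train a common model by exchanging coefficients with their neighbors. These coefficients can reveal training data, so noise is added to obtain differential privacy (DP). Over-the-air computation (OAC) promises to make this protection much cheaper. A receiver hears only a weighted sum of $d$ signals, so each transmitter is hidden by the noise of all $d$ and needs $d$ times less noise variance [3].

This noise pooling was brought to DL in [4], [5]. Ziaeddini, Yakimenka, and Kliewer [1], [2] extended it to heterogeneous multicast networks, in which one transmitter reaches different neighbors with different gains. They compute a budget $\epsilon_{\max}$ for one epoch, and [1, Cor. 1] concludes by composition that $T$ epochs are $(T\epsilon_{\max},T\delta)$-DP. However, the one-epoch calculation holds the earlier states of all nodes fixed, while composition only permits conditioning on what the receiver has seen. With heterogeneous gains, the other nodes hear sums that the receiver does not, and their later gradients depend on those sums.

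Partial views of gossip algorithms are analyzed in [6]–[8]. The accounting in [7], [8] is based on linear systems, and Koskela and Kulkarni [8] point out that gradients evaluated at unreleased states are not necessarily covered. In centralized learning, hiding intermediate states can improve privacy for smooth convex losses and small steps [9], but need not do so for nonconvex losses [10], [11]. To our knowledge, no earlier work determines whether OAC noise pooling survives repeated epochs under heterogeneous gains and strongly convex losses.

We answer this question for the algorithm of [1], [2] on typical fully connected networks, in the parameter range given in the abstract. Our main result, Theorem 1, constructs smooth strongly convex losses in dimension $O(\log K)$ for which the whole factor $K$ gained by pooling is lost during $\Omega(\min\{T,\kappa\})$ epochs. For constant $\rho$, relative gain differences of $K^{-1/2+\xi}$ suffice. Theorem 2 gives the matching upper bound, and its proof shows how to remove the excess leakage by changing the learning rate.

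The losses make honest nodes act as amplify-and-forward relays. Two groups of relays hear the target with slightly different gains and forward what they hear with opposite signs, which cancels the pooled noise at the receiver. Designing a loss to expose hidden information follows [10], and steering gradient descent by a maximum of convex pieces follows [12], [13]. The upper bound uses a shift coupling in the spirit of [9].

The lower bound is a worst-case, asymptotic result. The losses depend on the gain matrix, and the constants are large. It makes no claim about the four-node experiments in [1].

## II. System Model

Node $k\in\{1,\dots,K\}$ has $d_k$ neighbors, a loss $f_k$ determined by its dataset, and a model $\mathbf x_{k,t}\in\Omega\subset\mathbb R^m$. In epoch $t=1,\dots,T$, it multicasts $\sqrt{\alpha_kp_k}\,(\mathbf x_{k,t}+\mathbf n_{k,t})$. Here $p_k$ is its power, $\alpha_k$ is the fraction assigned to the model, and $\mathbf n_{k,t}$ is the injected noise, written $\sqrt{\beta_k/\alpha_k}\,\boldsymbol\eta_{k,t}$ in [1]. The link from $l$ to $k$ has gain $h_{lk}>0$, and there is no channel noise. The update is
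$$
\mathbf x_{k,t+1}=\Pi_\Omega\Big(\sum_{l}a_{kl}(\mathbf x_{l,t}+\mathbf n_{l,t})-\frac{\gamma_t}{z_{kk,t}}\nabla f_k(\mathbf x_{k,t})\Big),\qquad z_{kk,t}=[A^t]_{kk}. \tag{1}
$$

The matrix $A=[a_{kl}]$ is row-stochastic. It has $a_{kk}=1/(d_k+1)$, and the other entries of row $k$ are proportional to $h_{lk}\sqrt{\alpha_lp_l}$. This is the normalization of [2]. On a regular graph, the one in [1] would give $a_{kk}=0$ and a division by $z_{kk,1}=0$.

Let $\theta=\sup_{k,t}1/z_{kk,t}$. As in [1], the learning rate is $\gamma_t=1/(\mu\theta t)$, and the noise standard deviation is proportional to it. We write
$$
\lambda_t=\theta\gamma_t=\frac1{\mu t},\qquad \mathbf n_{k,t}\sim\mathcal N(0,\sigma_k^2\lambda_t^2I_m),
$$
with all noises independent. The initial models are either all zero or independent and uniform on $\Omega$. Our results hold for both choices.

**Assumption 1.** The set $\Omega$ is a compact convex body containing $0$. For every dataset, $f_k$ is $\mu$-strongly convex and $\|\nabla f_k\|\le G$ on $\Omega$.

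**Assumption 2.** Each $\nabla f_k$ is $\kappa\mu$-Lipschitz on $\Omega$, where $1\le\kappa\le\infty$. The setting of [1] is $\kappa=\infty$, which imposes no restriction.

Fix an honest-but-curious receiver $i$ and a target $j\ne i$. Up to a known factor, node $i$ receives
$$\mathbf y_t=\sum_{l\ne i}a_{il}(\mathbf x_{l,t}+\mathbf n_{l,t}).$$
Its *view* consists of its initial model, its own noises, and $\mathbf y_1,\dots,\mathbf y_T$. We measure privacy by zero-concentrated DP (zCDP) [14].

**Definition 1.** Let $P,Q$ be the laws of the view for two datasets that differ in one record of node $j$, and let $\mathsf D_a$ denote Rényi divergence. The *worst-case leakage* $\mathcal L_{ij}(T,\kappa)$ is the supremum of $\mathsf D_a(P\|Q)/a$ over $a>1$ and all such pairs, for all dimensions, constraint sets, and losses satisfying Assumptions 1 and 2.

By the Cauchy–Schwarz inequality, every event $E$ satisfies
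$$
\mathcal L_{ij}(T,\kappa)\ge\tfrac12\mathsf D_2(P\|Q)\ge\tfrac12\ln\frac{P(E)^2}{Q(E)}. \tag{2}
$$

The per-epoch budget $\epsilon_{ij}$ of [1, Thm. 1] corresponds to the zCDP parameter
$$
\rho_{ij}=\frac{\epsilon_{ij}^2}{4\ln(1.25/\delta)}=\frac{2G^2a_{ij}^2}{\sum_{k\ne i}a_{ik}^2\sigma_k^2}. \tag{3}
$$
We say that the nodes use *equal splits* if $p_k$, $\alpha_k$, and $\sigma_k=\sigma$ do not depend on $k$. On a $d$-regular graph, we then define the nominal budget
$$\rho=\frac{2G^2}{d\sigma^2}.$$
If the gains into node $i$ are within a factor 2 of each other, then $\rho/4\le\rho_{ij}\le4\rho$ for each neighbor $j$. Without pooling, the corresponding budget is $2G^2/\sigma^2=d\rho$.

## III. Proposed Construction

We first describe the losses and their dynamics, and then prove the lower and upper bounds. The construction needs four properties of the gains, which Section IV verifies for random gains. Let $J$ be the all-ones matrix.

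**Definition 2.** A fully connected network with equal splits is *$\nu$-spread* if $KA=J+\nu B$, where:

1. $|B_{kl}|\le2$ for all $k,l$;
2. the operator norm of $B$ is at most $2\sqrt K$;
3. the Euclidean norms of any two rows of $B$ differ by at most $\ln K$;
4. each column has at least $K/5$ entries $\ge1/4$ and at least $K/5$ entries $\le-1/4$.

Since $A$ is row-stochastic, $B\mathbf 1=0$. Fix $\xi\in(0,1)$ and consider a $\nu$-spread network with
$$
0<\nu\le\tfrac1{16},\quad \rho\le1,\quad \nu^2K\rho\ge K^\xi,\quad \min\{T,\kappa\}\ge C\ln K,\quad K\ge K_0. \tag{4}
$$
The positive constants $c,C,K_0$ and those in $O(\cdot)$ depend only on $\xi$, and $c$ may change between occurrences. All $o(1)$ terms are uniform under (4) as $K\to\infty$.

Replacing $\Omega$ by $a\Omega$ and $f_k$ by $a'f_k(\cdot/a)$ multiplies $G$ by $a'/a$ and $\mu$ by $a'/a^2$. At fixed $\rho$, it multiplies all signals by $a$. We may therefore choose $G$ and $\mu$ freely. A small $a$ also meets the transmit power constraint of [1].

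**Constraint set.** Let
$$
\Lambda=2^{4/\xi},\quad S=\Big\lceil\log_\Lambda\frac{\sqrt K}{\nu}\Big\rceil,\quad m=S+3,\quad b=m^{-1/2},\quad M=100\Lambda,\quad \zeta=\frac{\ln K}{K\sqrt\rho}.
$$
Then $\Lambda\ge16$ and $\zeta\le1$. By (4), $\sqrt K/\nu\le K$, so $S\le1+\log_{16}K$ and $2^S\le2K^{\xi/4}$.

A model has one *clock* coordinate $x[*]$ and *registers* $x[0],\dots,x[S+1]$. The set $\Omega$ is the box
$$
|x[*]|\le M,\qquad 0\le x[s]\le b_s,\qquad\text{where } b_0=1,\quad b_1=\dots=b_{S+1}=b .
$$
Note that $\sum_sb_s^2\le2$.

**Relays.** By property 4, we can choose two sets of $\lfloor K/10\rfloor$ nodes, avoiding $i$ and $j$, with $B_{kj}\ge1/4$ on the first and $B_{kj}\le-1/4$ on the second. Their union $\mathcal R$ is the set of *relays*. Put $\varsigma_k=1$ on the first set, $\varsigma_k=-1$ on the second, and $\varsigma_k=0$ elsewhere, so that $\sum_k\varsigma_k=0$.

For relay $k$, define the affine functions
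$$
\psi_0=\zeta,\qquad \psi_s=\Lambda x[s-1]\quad(1\le s\le S),\qquad \psi_{S+1}=\frac b4+\frac{\varsigma_k\,x[S]}{10Ka_{ik}}.
$$
For $\phi\in\{0,1\}$, with congruences taken modulo 2, let
$$
q_\phi=\frac\Lambda2\sum_sx[s]^2-\sum_{s\equiv\phi}x[s]\psi_s+(\Lambda+4)\sum_{s\not\equiv\phi}b_sx[s].
$$
The cross terms involve disjoint pairs of registers and have coefficients of modulus at most $\Lambda$. Hence $q_\phi$ is convex. On $\Omega$ we have $|q_1-q_0|\le1+2\Lambda+2(\Lambda+4)\le5\Lambda$. Since $b_{s+1}\le b_s$, we also have
$$
\partial_sq_\phi=\Lambda x[s]-\psi_s\quad(s\equiv\phi),\qquad\quad \partial_sq_\phi\ge4b_s\quad(s\not\equiv\phi). \tag{5}
$$
A step on $q_\phi$ will write the registers of one parity and clear the others.

**Losses.** Let $H(u)=\max_{|v|\le1}(uv-v^2/2)$ be the Huber function. Each node holds one record, and the record of node $j$ is a bit $\chi\in\{0,1\}$. Define
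$$
\tilde f_k=
\begin{cases}
\dfrac{q_0+q_1}2+H\Big(x[*]+\dfrac{q_1-q_0}2\Big), & k\in\mathcal R,\\[2mm]
4M\,H(x[*]-M+2)+4\sum_sb_sx[s]-8\chi\,\mathbb 1_{k=j}\,x[0], & k\notin\mathcal R.
\end{cases}
$$
The relay function is convex because it equals
$$\max_{|v|\le1}\Big(\tfrac{1-v}2q_0+\tfrac{1+v}2q_1+vx[*]-\tfrac{v^2}2\Big).$$
Its register derivatives are those of $q_1$ when $x[*]\ge3\Lambda$, and those of $q_0$ when $x[*]\le-3\Lambda$.

Let $\pi$ be the stationary distribution of $A$. The actual losses are
$$
f_k(\mathbf x)=\theta\pi_k\Big(\tilde f_k(\mathbf x)+\frac{\|\mathbf x\|^2}{2\tau}\Big), \tag{6}
$$
where $\tau\ge1$ is chosen next. All entries of $A$, and therefore of $A^t$ and $\pi$, lie in $[\frac7{8K},\frac9{8K}]$. Thus $1\le\theta\pi_k\le9/7$.

Since $\sum_s b_s^2\le2$, the gradients and Hessians of $q_\phi$ have norm $O(1)$ on $\Omega$. So there are $G_0,L_0\ge1$, depending only on $\xi$, such that each $\nabla f_k$ is bounded by $G_0$ and is $L_0$-Lipschitz on $\Omega$. Set
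$$
\tau=\lfloor\min\{T,\kappa\}/L_0\rfloor,\qquad\mu=1/\tau,\qquad G=G_0 .
$$
Assumptions 1 and 2 hold. For large enough $C$ and $K_0$, we have $\tau\ge\max\{100\ln K,M\}$. Also,
$$
\lambda_t=\tau/t,\qquad \sigma^2=\Theta\big(1/(K\rho)\big)=O(K^{-\xi}). \tag{7}
$$

### A. Dynamics Analysis

By (1) and (6), node $k$ multiplies $\nabla\tilde f_k+\mathbf x/\tau$ by the step size $\lambda_{k,t}=\lambda_t\pi_k/z_{kk,t}$, which lies in $[\frac34\lambda_t,\frac43\lambda_t]$. Since $A\ge\frac7{8K}J$ entrywise, each multiplication by $A$ contracts total variation distance by a factor of at least 8. Hence $|z_{kk,t}-\pi_k|\le8^{-t}$, and
$$
1\le\lambda_t\le2,\qquad|\lambda_{k,t}-\lambda_t|\le K^{-3}\qquad(\tau/2\le t\le\tau). \tag{8}
$$

Let $n_t[s]\in\mathbb R^K$ collect coordinate $s$ of the noises in epoch $t$. Call the epoch *quiet* if, in every coordinate including the clock, the noise in $\mathbf y_t$ and all entries of $An_t[s]$ have modulus at most $\lambda_tb/16$. These $(K+1)m$ Gaussian variables have standard deviation at most $2\sigma\lambda_t/\sqrt K$. Epochs therefore fail to be quiet independently, with a common probability
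$$
p_0\le\exp\big(-cK/(m\sigma^2)\big)\le e^{-2K}. \tag{9}
$$
Say that epoch $t$ *ticks* if $(-1)^ty_t[*]\ge0.4M$. The receiver can observe whether this happens.

**Lemma 1.** *The following hold for either value of $\chi$.*

*(a) After a quiet epoch $t\le\tau$, all registers of non-relays are zero, except that $x_{j,t+1}[0]=\chi$.*

*(b) Suppose that epochs $t-1,t\in[\tau/2,\tau]$ are quiet and that $t-1$ ticks. Then in epoch $t$ every relay uses the register derivatives of $q_{t\bmod2}$, and its registers $s\not\equiv t$ become zero.*

*(c) If all epochs $t\le\tau$ are quiet and at least $0.98K$ nodes start with $x[*]\le M-3$, then every epoch in $[\tau/2,\tau]$ ticks.*

*Proof.* For $t\le\tau$ we have $\lambda_t\ge1$. If $\partial_s\tilde f_k\ge4b_s$ in a quiet epoch, the register's value before projection is at most
$$b_s+\lambda_tb/16-3\lambda_tb_s<0,$$
so the register is cleared. When $\chi=1$, the value of register 0 of node $j$ before projection is at least $-\lambda_t/16+\frac94\lambda_t>1$. This proves (a).

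For (b), note that $\sum_l|a_{kl}-a_{il}|\le1/4$ and $a_{ii}=1/K$. The weighted sum in (1) at node $k$ in epoch $t-1$ thus differs from $\mathbf y_{t-1}$ by at most $M/4+1$ in the clock coordinate. A relay's gradient step moves its clock by at most $\frac83(1+M/\tau)<6$. Consequently,
$$(-1)^{t-1}x_{k,t}[*]\ge0.15M-7\ge3\Lambda .$$
This selects $q_{t\bmod2}$, and (5) gives the clearing.

For (c), consider a non-relay in a quiet epoch. If its clock is at most $M-3$, the next value before projection is at least $-M-\lambda_t+\frac34\lambda_t(4M-1)\ge M$. If its clock is $M$, that value is at most $M+\lambda_t-3M\lambda_t\le-M$. Hence at least $0.78K-1$ nodes other than $i$ have clock $(-1)^tM$ for $2\le t\le\tau$. Their total weight in row $i$ is at least $0.68$, and the weight of the remaining nodes is at most $0.25$. For $t\ge\tau/2$, this gives $(-1)^ty_t[*]\ge0.43M-1\ge0.4M$. ∎

A *probe* is an even integer $t\in[\tau/2+2,\ \tau-S-2]$. There are $N\ge\tau/5$ probes. A probe is *valid* if epochs $t-2,\dots,t+S+1$ are all quiet and all tick.

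Fix a probe $t$, and put $\Gamma_s=\prod_{r=1}^s\Lambda\lambda_{t+r}$ and $\Gamma=\Gamma_S$. By (8) and the choice of $S$,
$$
\sqrt K/\nu\le\Gamma\le2\Lambda K^{\xi/4}\sqrt K/\nu. \tag{10}
$$
Define the amplifier $\Phi(u_0,\dots,u_S)=v_S$ by
$$
v_0=\Pi_{[0,1]}(u_0+\lambda_t\zeta),\qquad v_s=\Pi_{[0,b]}(u_s+\Lambda\lambda_{t+s}v_{s-1}).
$$
Projections are nonexpansive and $\Gamma_s\ge16^s$, so
$$
|\Phi(u)-\Phi(u')|\le\Gamma\sum_s16^{-s}|u_s-u_s'|. \tag{11}
$$
Define the inputs $U_k=(U_{k,0},\dots,U_{k,S})$ and their signed, normalized output by
$$
U_{k,s}=\chi a_{kj}\mathbb 1_{s=0}+(An_{t+s}[s])_k,\qquad Z_t=\frac1{\nu\Gamma}\sum_k\varsigma_k\Phi(U_k).
$$
With $t'=t+S+1$, the receiver computes
$$
Y_t=\frac{10K}{\lambda_{t'}\nu\Gamma}\Big(y_{t'+1}[S+1]-\frac{b\lambda_{t'}}4\sum_{k\in\mathcal R}a_{ik}\Big).
$$
The noise entering through the last register is
$$
W_t=\frac{10K}{\lambda_{t'}\nu\Gamma}\Big(\sum_{k\in\mathcal R}a_{ik}(An_{t'}[S+1])_k+\sum_{l\ne i}a_{il}\,n_{l,t'+1}[S+1]\Big).
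$$
By (10), $W_t$ is a centered Gaussian with standard deviation $O(\sigma)$. The variables $Z_t,W_t$ are defined whether or not the probe is valid. Different probes use disjoint noise variables, so the pairs $(Z_t,W_t)$ are independent.

**Lemma 2.** *For a valid probe, $Y_t=Z_t+W_t+O(1/K)$.*

*Proof.* By Lemma 1(a) and (b), register $s$ is zero at every node at the start of epoch $t+s$, except that register 0 of node $j$ equals $\chi$. By (5), for $s\le S$, relay $k$ then writes $\Pi_{[0,b_s]}(U_{k,s}+\lambda_{k,t+s}\psi_s)$ into it. By (8), this is the recursion for $\Phi$ with each input perturbed by at most $\Lambda K^{-3}$. Thus (11) gives
$$x_{k,t'}[S]=\Phi(U_k)+O(\Gamma K^{-3}).$$

In epoch $t'$ we have $\lambda_{k,t'}\psi_{S+1}\in[0.13b,0.73b]$, and the noise has modulus at most $b/8$. The projection is therefore inactive in the last register, and
$$x_{k,t'+1}[S+1]=(An_{t'}[S+1])_k+\lambda_{k,t'}\psi_{S+1}.$$
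At non-relays this register is zero. Substituting into $Y_t$ leaves an error $O(K^{-2}/\nu)=O(1/K)$. ∎

### B. Privacy Analysis

When $\chi=1$, it suffices that the amplifiers are usually in their linear range. When $\chi=0$, we need an exponentially small error probability, so the estimate must also hold when they saturate.

**Lemma 3.** *If $\chi=1$, then $\Pr(Z_t+W_t\ge1/22)=1-o(1)$. If $\chi=0$, then $\Pr(Z_t+W_t\ge1/30)\le e^{-c/\sigma^2}$.*

*Proof.* Let $\bar n_s$ be the average of the entries of $n_{t+s}[s]$. Then
$$
An_{t+s}[s]=\bar n_s\mathbf 1+\frac\nu KBn_{t+s}[s]. \tag{12}
$$

Suppose that $\chi=1$. The mean and standard deviation of each $U_{k,s}$ are $O(\zeta/\ln K)$. With probability $1-o(1)$, all $|U_{k,s}|$ are therefore at most $\zeta/4$. On this event, the recursion without projections gives
$$v_s=\Gamma_s\Big(\lambda_t\zeta+\sum_{r\le s}U_{k,r}/\Gamma_r\Big)\in[0,3\zeta\Gamma].$$
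By (4) and (10), $3\zeta\Gamma=O(K^{-\xi/4}\ln K)<b$, so no projection is active. Since $\sum_k\varsigma_k=0$, the bias and the pooled noises $\bar n_s$ cancel, leaving
$$
Z_t=\frac1K\sum_k\varsigma_kB_{kj}+\frac1K\sum_{s=0}^S\frac{\varsigma^\top Bn_{t+s}[s]}{\Gamma_s}.
$$
The first term is at least $\lfloor K/10\rfloor/(2K)\ge1/21$. The second expression is a centered Gaussian with standard deviation $O(\sigma)$, because $\|B^\top\varsigma\|\le2K$. Since $\sigma=o(1)$, the first claim follows.

Now suppose that $\chi=0$. Write $n_{t+s}[s]=\sigma\lambda_{t+s}g_s$, with $g_s$ standard Gaussian. As $B\mathbf 1=0$, the vectors $Bg_s$ are independent of the averages $\bar n_s$. We may thus freeze these averages in (12) and regard $Z_t$ as a function of a standard Gaussian vector $g=(g_0,\dots,g_S)$. By (11) and property 2,
$$
|Z_t(g)-Z_t(g')|\le\frac{2\sigma}K\sum_s16^{-s}\|B(g_s-g'_s)\|_1\le5\sigma\|g-g'\|_2 .
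$$

The variables $(Bg_s)_k$, for $0\le s\le S$, are independent, and their standard deviation is the norm $R_k$ of row $k$ of $B$. Hence $\mathbb E\,\Phi(U_k)=\varphi(R_k)$ for a function $\varphi$ that does not depend on $k$. By (11), $\varphi$ is $(3\Gamma\nu\sigma/K)$-Lipschitz. Pairing relays of opposite signs and using property 3 gives
$$|\mathbb EZ_t|\le\sigma\ln K=o(1),$$
uniformly in the frozen averages.

An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$ [15, Thm. 5.6]. Applying this to $Z_t$ and $W_t$, each with threshold $1/60$, proves the second claim. ∎

**Theorem 1.** *On every $\nu$-spread network satisfying (4), and for all $i\ne j$,*
$$\mathcal L_{ij}(T,\kappa)\ge cK\rho\min\{T,\kappa\}.$$
*The bound is attained in dimension $O(\log K)$ and uses only the received signals. If also $T\le e^K$, these signals are not $(\epsilon,1/2)$-DP for any $\epsilon\le cK\rho\min\{T,\kappa\}$.*

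*Proof.* Let $P$ and $Q$ correspond to $\chi=1$ and $\chi=0$. Let $E$ be the event that all epochs in $[\tau/2,\tau]$ tick and that $Y_t\ge1/25$ for at least half of the probes.

The initial condition in Lemma 1(c) holds at the origin. Under uniform initialization, each node has $x[*]>M-3$ with probability $3/(2M)<0.001$, so the condition holds with probability at least $0.99$. By Lemma 3 and independence, the $P$-probability that more than half of the probes have $Z_t+W_t<1/22$ is at most $2^N\,o(1)^{N/2}\le e^{-\tau}$. Lemmas 1(c) and 2 give
$$P(E)\ge0.99(1-p_0)^\tau-e^{-\tau}.$$
By (9), this is always at least $e^{-\tau}$, and it is at least $0.9$ if $\tau\le e^K$.

Now suppose that $\chi=0$ and $E$ occurs. By Lemma 2, either at least $N/4$ probes have $Z_t+W_t\ge1/30$, or at least $N/4$ probes are invalid. All relevant epochs tick on $E$, and one non-quiet epoch invalidates at most $S+4$ probes. The second case therefore requires at least $N/(4(S+4))$ non-quiet epochs. By Lemma 3 and (9),
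$$
Q(E)\le2^Ne^{-cN/(4\sigma^2)}+2^\tau p_0^{N/(4(S+4))}\le e^{-c\tau/\sigma^2},
$$
where we used $\sigma=o(1)$ and $m^2=o(K)$.

By (7), $\tau/\sigma^2=\Theta(K\rho\min\{T,\kappa\})$. The first claim now follows from (2), since $\tau=o(\tau/\sigma^2)$. For the second, $(\epsilon,1/2)$-DP would require $0.9\le e^\epsilon Q(E)+1/2$. ∎

### C. Tightness Analysis

The upper bound allows any topology and any splits with $\sigma_k>0$. Define $r,\omega\in\mathbb R^K$ by
$$
r_i=0,\qquad r_k=\frac{a_{ij}a_{ik}\sigma_k^2}{\sum_{l\ne i}a_{il}^2\sigma_l^2}\quad(k\ne i),\qquad \omega=A(\mathbf e_j-r).
$$
Then $\omega_i=0$, so a change of the transmitted signals in the direction $\mathbf e_j-r$ is invisible to node $i$. Its visibility to the other nodes is measured by
$$\rho'_{ij}=2G^2\sum_{k\ne j}\omega_k^2/\sigma_k^2 .$$

**Theorem 2.** *If $|\omega_j|\le1/4$, then*
$$
\mathcal L_{ij}(T,\kappa)\le\frac{32G^2}{\sigma_j^2}\min\{T,4\kappa\}+(32\rho_{ij}+512\rho'_{ij})\,T .
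$$

*Proof.* Condition on the initial models. Run (1) on the first dataset with noises $\mathbf n_{k,t}$, and on the second with noises $\mathbf n_{k,t}+\mathbf v_{k,t}$. Let $\boldsymbol\Delta_{k,t}$ be the first model minus the second. With $t_0=\lfloor\min\{T,4\kappa\}\rfloor$, choose
$$
\mathbf v_{k,t}=
\begin{cases}
\boldsymbol\Delta_{k,t},&t\le t_0,\\
r_k\boldsymbol\Delta_{j,t}+\mathbb 1_{k\ne j}\boldsymbol\Delta_{k,t},&t>t_0 .
\end{cases}
$$
For $t\le t_0$, all transmitted signals agree in the two runs. For $t>t_0$, the noisy models of node $k$ differ by $(\mathbf e_j-r)_k\boldsymbol\Delta_{j,t}$, so its weighted sums in (1) differ by $\omega_k\boldsymbol\Delta_{j,t}$. By induction, $\boldsymbol\Delta_{i,t}=\mathbf v_{i,t}=0$, and node $i$ has the same view in both runs.

Nonexpansiveness of $\Pi_\Omega$ gives $\|\boldsymbol\Delta_{j,t+1}\|\le\frac14\|\boldsymbol\Delta_{j,t}\|+2G\lambda_t$. As $\lambda_t\le2\lambda_{t+1}$, it follows that $\|\boldsymbol\Delta_{j,t}\|\le8G\lambda_t$. For $k\ne j$, we have $\boldsymbol\Delta_{k,t}=0$ up to $t=t_0+1$, and for $t>t_0$,
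$$
\|\boldsymbol\Delta_{k,t+1}\|\le8G|\omega_k|\lambda_t+\frac\kappa t\|\boldsymbol\Delta_{k,t}\|. \tag{13}
$$
Here $\kappa/t\le1/4$, so $\|\boldsymbol\Delta_{k,t}\|\le32G|\omega_k|\lambda_t$. Using $2G^2\sum_kr_k^2/\sigma_k^2=\rho_{ij}$, we obtain
$$
\sum_k\frac{\|\mathbf v_{k,t}\|^2}{2\sigma_k^2\lambda_t^2}\le
\begin{cases}
32G^2/\sigma_j^2,&t\le t_0,\\
32\rho_{ij}+512\rho'_{ij},&t>t_0 .
\end{cases} \tag{14}
$$

The shifts in epoch $t$ depend only on earlier noises, which can be recovered recursively from the earlier shifted noises. Given its past, the shifted noise is therefore a translated Gaussian. Its Rényi divergence of order $a$ from the unshifted Gaussian is $a$ times the left side of (14). These uniform bounds add over epochs [14]. Applying the second dataset's view map to the shifted and unshifted noises produces $P$ and $Q$, respectively. Data processing completes the proof. ∎

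**Corollary 1.** *Assume equal splits.*

*(a) On a fully connected network with identical gains, $\mathcal L_{ij}(T,\infty)\le4\rho T$.*

*(b) On a connected $d$-regular network with $d\ge16$, in which the gains into each node are within a factor 2 of each other, $\mathcal L_{ij}(T,\kappa)=O(\rho T+d\rho\min\{T,\kappa\})$.*

*(c) On a $\nu$-spread network satisfying (4), $\mathcal L_{ij}(T,\kappa)=\Theta(\rho T+K\rho\min\{T,\kappa\})$ for all $i\ne j$.*

*Proof.* In (a), all rows of $A$ are equal, so $\omega=0$. Use the coupling with $t_0=0$. Then $\boldsymbol\Delta_{k,t}=0$ for $k\ne j$ without any smoothness assumption, and $\|\boldsymbol\Delta_{j,t}\|\le4G\lambda_t$. Each epoch costs at most $4\rho$.

In (b), we have $a_{kl}\le2/(d+1)$, $0\le r_k\le4/d$, and $\|r\|^2\le4/d$. Hence $|\omega_j|\le4/d\le1/4$. The row sums of $A$ are 1 and its column sums are at most 2, so $\|A\|\le\sqrt2$. Thus $\|\omega\|\le\|A\mathbf e_j\|+\sqrt2\|r\|\le5/\sqrt d$ and $\rho'_{ij}\le25\rho$. Now apply Theorem 2.

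For (c), by (b) and Theorem 1, it remains to prove $\mathcal L_{ij}\ge c\rho T$ for $T\ge K$. Take $m=b=1$, $\Omega=[0,1]$, $\mu=1/T$, $G=7$, and
$$f_k(x)=\theta\pi_k\big((4-8\chi\mathbb 1_{k=j})x+x^2/(2T)\big).$$
As in Lemma 1(a), the vector of models equals $\chi\mathbf e_j$ after every quiet epoch.

Sum $y_t$ over the last $n=\lfloor T/2\rfloor$ epochs. The result is $\chi na_{ij}$, plus a centered Gaussian of variance $O(n\sigma^2/K)$, plus an error. The error has modulus at most the number of these epochs that follow a non-quiet one. By (9), it exceeds $n/(8K)$ with probability at most $(8eKp_0)^{n/(8K)}\le e^{-c\rho T}$.

Since $a_{ij}\ge7/(8K)$, thresholding the sum at $na_{ij}/2$ identifies $\chi$ with both error probabilities at most $2e^{-c\rho T}$. As $\rho T\ge K^\xi$, (2) gives the claim. ∎

**Remark 1.** A logarithmic lower bound on $\min\{T,\kappa\}$ is needed in (4). With $t_0=0$, unrolling (13) gives
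$$\|\boldsymbol\Delta_{k,t}\|\le16G|\omega_k|\lambda_t\sum_{n\ge0}\frac{(2\kappa)^n}{n!}.$$
In case (b), this yields $\mathcal L_{ij}=O(e^{4\kappa}\rho T)$, which is $o(K\rho T)$ for $T=\kappa\le\frac15\ln K$.

**Remark 2.** For finite $\kappa$, the excess leakage can be removed by using $\gamma_t=1/(\mu\theta(t+4\kappa))$, with the noise still proportional to $\gamma_t$. The factor $\kappa/t$ in (13) becomes at most $1/4$ in every epoch, so the proof applies with $t_0=0$. In case (b), the leakage is then $O(\rho T)$.

## IV. Results for Random and Structured Gains

We verify Definition 2 for two fully connected families. The first has uniformly distributed gains, as in the simulations of [1]. In the second, equal splits are exactly what the power-control linear program of [1] selects.

**Proposition 1.** *Let $0<\nu\le1/16$.*

*(a) With equal splits and independent gains uniform on $[1-\nu,1+\nu]$, the network is $\nu$-spread with probability $1-o(1)$.*

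*(b) Let $K\ge13$ be a prime with $K\equiv1\pmod4$, and let $h_{lk}=1+\nu\left(\frac{k-l}K\right)$, using the Legendre symbol. If all nodes have the same power and the same variance of $\boldsymbol\eta_{k,t}$, the linear program of [1] has a unique optimum. It has equal splits, and the resulting network is $\nu$-spread.*

*Proof.* For (a), write $h_{lk}=1+\nu X_{kl}$, with $X_{kk}=0$, and let $u=X\mathbf 1/(K-1)$. Then
$$B=\operatorname{diag}(\mathbf 1+\nu u)^{-1}\Big(X\big(I-\tfrac{J}{K-1}\big)+\operatorname{diag}(u)\Big).$$
By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:

- $\|u\|_\infty=O(\sqrt{\ln K/K})$;
- every row of $X$ has squared norm $K/3+O(\sqrt{K\ln K})$;
- every column of $X$ has at least $K/5$ entries above $1/3$ and at least $K/5$ below $-1/3$.

These imply properties 1, 3, and 4. For a square matrix of i.i.d. bounded centered entries of variance $1/3$, the operator norm divided by $\sqrt K$ converges in probability to $2/\sqrt3$ [16]. Deleting the diagonal changes the norm by at most 1, and $\|I-J/(K-1)\|\le1$. Property 2 follows.

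For (b), the program maximizes $\sum_j\alpha_j$ over $[0,1]^K$ subject to
$$h_{ji}^2\alpha_j\le c_0\sum_{k\ne i}h_{ki}^2(1-\alpha_k)\qquad(i\ne j),$$
where $c_0>0$ is determined by the budget. Fix a nonzero quadratic residue $s$ and sum the constraints with $i=j+s$. This gives
$$(1+\nu)^2\sum_j\alpha_j\le c_0(K-1)(1+\nu^2)\sum_k(1-\alpha_k).$$
The constant vector attaining equality is feasible, and hence optimal. Every optimum must therefore make all constraints with $h_{ji}=1+\nu$ tight. Any two vertices of the Paley graph have a common neighbor, so all $\alpha_j$ are equal.

With equal splits, $B_{kl}=\left(\frac{k-l}K\right)$. This matrix is symmetric, satisfies $B^2=KI-J$, and has $(K-1)/2$ entries of each sign in every row and column. All four properties follow. ∎

Proposition 1(a) and Corollary 1(c) give the result stated in the abstract. Part (b) lets us apply the lower bound to the complete algorithm, including its power control.

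**Corollary 2.** *Fix $0<\epsilon_{\max}\le1$ and $0<\nu\le1/16$. Consider the network of Proposition 1(b) with $K$ sufficiently large, $\delta=K^{-2}$, and $C\ln K\le T\le K$. Run (1) with the optimal power split for the budget $\epsilon_{\max}$. There are losses satisfying Assumptions 1 and 2 with $\kappa=T$ for which the signals received by one node are not $(\epsilon,1/2)$-DP for any*
$$\epsilon\le c\,\frac{K\epsilon_{\max}^2}{\ln K}\,T .$$
*In particular, they are not $(T\epsilon_{\max},T\delta)$-DP.*

*Proof.* The constraints on the strongest links are tight, so (3) gives
$$\rho=\frac{(1+\nu^2)\,\epsilon_{\max}^2}{4(1+\nu)^2\ln(1.25/\delta)}=\Theta\Big(\frac{\epsilon_{\max}^2}{\ln K}\Big).$$
Conditions (4) hold with $\xi=1/2$, and Theorem 1 applies. For large $K$, we have $T\delta\le1/2$, and $T\epsilon_{\max}$ is below the stated threshold. ∎
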